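# From Bayes Rules to Betting Rules: Dimension, Curvature and the Strength of a Possibilistic Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** The possibilistic Bayes rule leaves its learning rate free. This paper asks whether any learning rate gives a posterior whose odds avoid a Dutch book. For continuous data, the answer changes at dimension two. In regular models with three or more parameters, no learning rate works, even after data-dependent tempering. In compact smooth models with one or two parameters, sufficient tempering works. The untempered rule is rigid in the critical dimension: for a Gaussian mean on a surface, it avoids Dutch books at all sample sizes, for some smooth prior, exactly when the surface is a plane or a round sphere. On every compact surface, we compute the asymptotic value of the best Dutch book against the relative likelihood. The critical learning rate is given by the top eigenvalue of a Schrödinger operator whose potential is the Willmore density.

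## 1 Introduction

An update rule can be justified by the way it processes information or by the commitments its output can support. For the additive Bayes rule, both routes lead to the same place. The rule conserves information [Zellner, 1988], and nobody betting at its posterior odds can expect a profit under every value of the parameter [Freedman and Purves, 1969].

Houssineau and Chérief-Abdellatif [2026] take the first route in possibility theory. From a prior possibility function $\pi(\theta)$ and a likelihood $p_\theta(y)$, they arrive at

$$
\pi_w(\theta\mid y)=\frac{\pi(\theta)\,p_\theta(y)^w}{\sup_{\vartheta}\pi(\vartheta)\,p_\vartheta(y)^w}. \tag{1}
$$

Their derivations do not determine the strength $w>0$, which they propose to set by calibration. They also link the rule to credal sets and imprecise probability, where a possibility function announces odds. Lowering $w$ weakens the influence of the data, so one might expect a small enough strength to be harmless. This suggests a question about the second route: *for which models is there a strength at which one can bet on the possibilistic posterior, and when is unit strength one of them?*

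Our main finding is that the answer is geometric. The existence of such a strength is governed by dimension and, in dimension two, its distance from one is governed by curvature.

**Contributions.**

- **View 1 (dimension).** If any tempering of (1) avoids Dutch books, then the nondegenerate posterior modes lie in a set of $\sigma$-finite two-dimensional measure (Theorem 1). This excludes regular continuous models with three or more parameters. A converse holds for compact models of dimension at most two (Theorem 2).
- **View 2 (curvature).** Among Gaussian mean models of dimension at least two, only planes and round two-spheres support the unit-strength rule at infinitely many sample sizes (Theorem 3). On the sphere, the prior must be von Mises–Fisher (Proposition 1).
- **Selection of the strength.** On a compact surface with the vacuous prior, we find the value of the best Dutch book to order $1/n$. It vanishes to this order once the strength is lowered to $1-\lambda_1/(2n)$, for an explicit eigenvalue $\lambda_1$ (Theorem 4).

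## 2 Related work

Testing an inference by bets placed after the data goes back to Buehler [1959], Freedman and Purves [1969] and Robinson [1979]. The duality between such bets and priors is classical, and Lemma 1 is a local form of it.

The closest earlier results are those of Walley and Moral [1999] and Walley and de Cooman [1999]. They show that, on finite spaces, the normalised likelihood and product conditioning of possibilities can fail behavioural consistency requirements, and they construct more cautious rules. We keep the rule (1) and determine which continuous models can support it.

Possibilistic inferential models replace the relative likelihood by a calibrated transform, whose behavioural properties are studied by Martin [2022]. Martin and Patel [2026] describe probability distributions inside the resulting credal sets. Those distributions are chosen separately for each dataset, whereas our problem is whether they can all come from one prior.

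Several of our tools are borrowed. Curvature corrections to the coverage of likelihood regions appear in Beale [1960]. Their posterior counterparts, and priors that match the two, are studied by Bickel and Ghosh [1990] and Ghosh and Mukerjee [1991]. The expansions in Appendix D are of this type. The necessity proof for Theorem 3 cannot rely on them, because the prior to be excluded may be singular and may change with $n$. Its last step uses a theorem of Fischer-Colbrie and Schoen [1980] developed for stable minimal surfaces. Our treatment of the plane uses recurrence, in the spirit of Brown [1971].

To our knowledge, the dimension theorem, the classification and the spectral formula are new.

## 3 Betting on a possibility function

Let $\Theta\subseteq\mathbb R^D$ be closed. The densities $p_\theta(y)$, taken with respect to a $\sigma$-finite measure $dy$, are positive, continuous in $\theta$ and measurable in $y$. The prior is $\pi(\theta)=e^{-R(\theta)}$, where $R$ is finite and continuous with $\inf R=0$. It is *vacuous* if $R=0$. We assume that the denominator in (1) is finite, and write

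$$
T(\theta,y)=-\log\pi_w(\theta\mid y)
$$

for the pointwise information in the posterior. The letter $\pi$ without an argument or subscript denotes the usual constant.

**Bets.** The credal set $\mathcal C(y)$ consists of the probabilities $P$ such that $P(E)\le\sup_{E}\pi_w(\cdot\mid y)$ for all Borel sets $E$. Equivalently [Couso et al., 2001],

$$
\mathcal C(y)=\{P:\ P(T(\cdot,y)>t)\le e^{-t}\ \text{ for all }t>0\}.
$$

A *bet* is a bounded measurable payment $h(\theta,y)$ from the statistician to an opponent, such that $\int h(\theta,y)P(d\theta)\le0$ for all $y$ and all $P\in\mathcal C(y)$. For example, the statistician may sell for $e^{-t}$ a ticket that pays one if $T>t$. A bet is a *Dutch book* if

$$
G_h(\theta)\doteq\mathbb E_\theta\, h(\theta,Y)>0\qquad\text{for every }\theta\in\Theta.
$$

Only posterior odds are offered to the opponent. We also consider the tempered posterior $\pi_w(\cdot\mid y)^{s(y)}$, for measurable $s(y)>0$. The same definitions apply to it with $sT$ in place of $T$.

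**Models.** A *manifold* is a smooth embedded submanifold without boundary that is closed in $\mathbb R^D$, and a *surface* is a manifold of dimension two. In the *Gaussian model*, $Y\sim N(\theta,I_D/n)$ is the mean of $n$ observations and $\theta\in\Theta$.

The next lemma relates Dutch books to the additive posterior $Q(\cdot\mid y)$ of a prior probability $Q$.

**Lemma 1.**

1. *If some $Q$ satisfies $Q(T>t\mid y)\le e^{-s(y)t}$ for almost all $y$ and all $t>0$, then $\pi_w^s$ avoids Dutch books.*
2. *Suppose that $\pi_w^s$ avoids Dutch books. Let $\mathcal K$ be a set of data of positive measure, let $t_0\in(0,\infty]$, and let $\Theta_0\subseteq\Theta$ be a compact set containing $\{T(\cdot,y)<t_0\}$ for all $y\in\mathcal K$. Then some probability $Q$ on $\Theta_0$ satisfies, for almost all $y\in\mathcal K$,*

$$
Q(T>t\mid y)\le e^{-s(y)t}\qquad\text{for all }t\in(0,t_0). \tag{2}
$$

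*Proof.* In the first case, Fubini's theorem gives $\int G_h\,dQ\le0$ for every bet.

In the second, let $\mathcal H$ be the convex hull of the bets

$$
\mathbf 1_E(y)\big(\mathbf 1\{T(\theta,y)>t\}-e^{-s(y)t}\big),
$$

where $E\subseteq\mathcal K$ has positive measure and $0<t<t_0$. For $h\in\mathcal H$, the gain $G_h$ is lower semicontinuous, by the lemmas of Fatou and Scheffé. It is positive outside $\Theta_0$, so $\min_{\Theta_0}G_h\le0$.

The map $(Q,h)\mapsto\int G_h\,dQ$ is affine in each argument, and lower semicontinuous on the compact set of probabilities on $\Theta_0$. The minimax theorem [Fan, 1953] therefore gives one $Q$ with $\int G_h\,dQ\le0$ for all $h\in\mathcal H$. Varying $E$ yields (2) for rational $t$, and right-continuity extends it to all $t$. ∎

## 4 View 1: Dimension

### 4.1 An obstruction above dimension two

Consider the Gaussian model on $\mathbb R^d$ with the vacuous prior. The statistician assigns lower probability $1-e^{-t}\sim t$ to the cut $\{T\le t\}$. Since $2T/w$ has the $\chi^2_d$ distribution, this cut covers $\theta$ with probability of order $t^{d/2}$. For $d\ge3$, betting against a small enough cut is therefore a Dutch book, whatever $w$ is.

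One might hope to repair this with a shrinkage prior, a different likelihood or data-dependent tempering. The next theorem shows what any such repair must do. Call $y$ *regular* if

$$
\operatorname{diam}\{T(\cdot,y)<t\}=O(\sqrt t)\qquad\text{as }t\downarrow0.
$$

The posterior then has a unique mode $\hat\theta(y)$. A well-separated mode with nonsingular Hessian is the usual example.

**Theorem 1.** *Suppose that $\pi_w^s$ avoids Dutch books for some measurable $s>0$. Then there is a set $S\subseteq\Theta$ of $\sigma$-finite two-dimensional Hausdorff measure such that $\hat\theta(y)\in S$ for almost every regular $y$.*

*Proof.* Let $\mathbb B(x,r)$ denote a closed ball. Let $\mathcal K_j$ be the set of $y$ such that $\{T<1/j\}\subseteq\mathbb B(0,j)$ and $\operatorname{diam}\{T<t\}\le j\sqrt t$ for all $t\le1/j$. These conditions can be checked using rational $t$ and a countable dense subset of $\Theta$, so $\mathcal K_j$ is measurable. Every regular $y$ belongs to some $\mathcal K_j$.

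For each $\mathcal K_j$ of positive measure, Lemma 1 with $t_0=1/j$ gives a compactly supported prior $Q_j$. By continuity of the likelihood, $Q_j(\cdot\mid y)\le C_yQ_j$ for some finite $C_y$. Hence, for almost every $y\in\mathcal K_j$ and all small $t$,

$$
C_y\,Q_j\big(\mathbb B(\hat\theta(y),j\sqrt{2t})\big)\ \ge\ Q_j(T\le t\mid y)\ \ge\ 1-e^{-s(y)t}.
$$

So $\hat\theta(y)$ lies in one of the sets

$$
S_{j,i}=\Big\{x:\ \limsup_{r\downarrow0}r^{-2}Q_j(\mathbb B(x,r))>1/i\Big\},\qquad i\ge1.
$$

By the density theorem for Hausdorff measures [Mattila, 1995, Theorem 6.9], the two-dimensional measure of $S_{j,i}$ is at most a constant times $i$. Take $S=\bigcup_{j,i}S_{j,i}$. ∎

In particular, a Dutch book exists whenever the data are almost surely regular and the mode has a density on a manifold of dimension at least three. For Gaussian data, regularity is automatic.

**Corollary 1.** *In the Gaussian model, almost every $y$ is regular, for every $\Theta$ and $R$. If $\Theta$ is a manifold of dimension $d\ge3$ and $R$ is $C^2$, then $\pi_w^s$ admits a Dutch book for every $n$, $w$ and $s$.*

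*Proof.* Put $N=nw$ and consider the finite convex function

$$
\varphi(y)=\sup_\theta\{N\theta\cdot y-N|\theta|^2/2-R(\theta)\}.
$$

It satisfies $\varphi(y+v)\ge\varphi(y)+N\theta\cdot v-T(\theta,y)$. By Alexandrov's theorem, at almost every $y$ we also have $\varphi(y+v)\le\varphi(y)+\nabla\varphi(y)\cdot v+C_y|v|^2$ for small $v$. Maximising over $|v|=\sqrt t$ shows that, for small $t$,

$$
T(\theta,y)<t\quad\Longrightarrow\quad|N\theta-\nabla\varphi(y)|\le(C_y+1)\sqrt t.
$$

This proves regularity.

On a manifold, a mode $x$ satisfies $y=x+\nabla R(x)/N+\nu$ for some vector $\nu$ normal to $\Theta$ at $x$. This formula defines a $C^1$ map from the $D$-dimensional normal bundle to $\mathbb R^D$. If $d\ge3$, a set $S$ as in Theorem 1 has zero volume in $\Theta$, so the image of the part of the bundle above $S$ is null. That image cannot contain almost every $y$. ∎

Sparsity does not help either. For $\Theta=\mathbb R^d$ with $d\ge3$ and $R$ a multiple of the $\ell^1$ norm, the mode is a fixed translate of $y$ on an open set of data. Theorem 1 again gives a Dutch book.

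### 4.2 A converse in dimensions one and two

**Theorem 2.** *Let $\Theta$ be a compact manifold of dimension one or two, and let $R$ and $\ell(\cdot,y)=-\log p_{\cdot}(y)$ be $C^2$.*

1. *For every $w$, there is a measurable $s>0$ such that $\pi_w^s$ avoids Dutch books.*
2. *If the oscillation and the Hessian of $\ell(\cdot,y)$ are bounded uniformly in $y$, then $\pi_w$ itself avoids Dutch books for all sufficiently small $w>0$.*

The proof is in Appendix A. As an example, take a sample from a von Mises–Fisher distribution on $\mathbb S^d$, with known concentration and a vacuous prior on the mean direction. By Theorems 1 and 2, some strength avoids Dutch books if and only if $d\le2$.

## 5 View 2: Curvature

### 5.1 Unit strength

In dimension two and at unit strength, Wilks' theorem makes $T$ asymptotically standard exponential. This is exactly the boundary of what $\mathcal C(y)$ allows, so first-order theory cannot decide whether a Dutch book exists.

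**Theorem 3.** *Consider the Gaussian model on a connected manifold $\Theta\subseteq\mathbb R^D$ of dimension at least two, with $w=1$. The following are equivalent.*

1. *For some fixed smooth $R$, the posterior avoids Dutch books for infinitely many $n$.*
2. *For the vacuous prior, the posterior avoids Dutch books for every $n$.*
3. *$\Theta$ is a two-dimensional affine plane, or a round sphere in a three-dimensional affine subspace.*

No compactness or curvature bound is assumed. The proof, given in Appendix B, involves the following quantity. For a surface with second fundamental form $\mathrm{II}$, mean curvature vector $H=\frac12\operatorname{tr}\mathrm{II}$ and Gauss curvature $K$, set

$$
W=\tfrac14\big(2|\mathrm{II}|^2-|\operatorname{tr}\mathrm{II}|^2\big)=|H|^2-K. \tag{3}
$$

This is the conformally invariant Willmore density. It is half the squared norm of the trace-free part of $\mathrm{II}$, and in $\mathbb R^3$ it equals $(k_1-k_2)^2/4$, where $k_1,k_2$ are the principal curvatures. Writing $dA$ for area, we show that the first statement forces

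$$
\int_\Theta Wf^2\,dA\le\int_\Theta|\nabla f|^2\,dA\qquad\text{for all }f\in C_c^\infty(\Theta), \tag{4}
$$

and that (4) forces $W=0$.

In the compact case, the priors can be classified as well.

**Proposition 1.** *In the Gaussian model on a round two-sphere, with $w=1$, smooth $R$ and any fixed $n$, the posterior avoids Dutch books if and only if $R$ is the restriction of an affine function.*

These are the von Mises–Fisher priors, including the vacuous one. The proof is in Appendix C.

*Remark 1 (One sample size is not enough).* Let $\Theta$ be an ellipsoid in $\mathbb R^3$, and take $\pi(\theta)\propto e^{n_0|\theta|^2/2}$. At $n=n_0$, the posterior is proportional to $e^{n_0y\cdot\theta}$. The argument for the sphere in Appendix B then applies, with $Q$ proportional to $\pi(\theta)$ times the affine image of the uniform measure on $\mathbb S^2$. So "infinitely many" cannot be replaced by "some" in Theorem 3.

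### 5.2 The critical strength

We measure the best Dutch book with unit stakes by

$$
\Lambda_n(w)=\sup\Big\{\inf_\theta G_h(\theta):\ h\text{ is a bet and }\sup_\theta h(\theta,y)-\inf_\theta h(\theta,y)\le1\text{ for all }y\Big\}.
$$

Let $\Delta=\operatorname{div}\nabla$ be the Laplace–Beltrami operator.

**Theorem 4.** *Consider the Gaussian model on a compact connected surface, with the vacuous prior. For every $a\in\mathbb R$,*

$$
\lim_{n\to\infty}2en\,\Lambda_n\Big(1-\frac a{2n}\Big)=\gamma(a)\doteq\sup_{f\in C^\infty(\Theta),\ 0\le f\le1}\ \min_\Theta\big(\Delta f+(W-a)f\big).
$$

*If $\lambda_1$ is the largest eigenvalue of $\Delta+W$, then $\gamma(a)>0$ for $a<\lambda_1$, and $\gamma(a)=0$ for $a\ge\lambda_1$.*

The proof is in Appendix D. The asymptotically optimal bets are simple: the opponent stakes $f(\hat\theta)$ on the event that the true parameter has possibility below $1/e$.

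By the Rayleigh principle,

$$
\frac1{A(\Theta)}\int_\Theta W\,dA\ \le\ \lambda_1\ \le\ \max_\Theta W.
$$

Thus unit strength loses at the exact order $1/n$ on every compact connected surface except the round sphere. For a product of two unit circles in $\mathbb R^4$, we have $W=1/2$. The critical strength is then $1-1/(4n)$, and $\Lambda_n(1)\sim1/(4en)$.

*Remark 2 (Betting and coverage select different strengths).* Taking $f=1$ in the proof gives

$$
\mathbb P_\theta(T>1)=e^{-1}\Big(1+\frac{W(\theta)-a}{2n}\Big)+o(1/n),
$$

so $W$ is a Bartlett coefficient. To this order, coverage at every $\theta$ requires $a\ge\max W$. Betting requires only $a\ge\lambda_1$, which is strictly weaker unless $W$ is constant.

## 6 Discussion

The strength in (1) is free as long as the posterior is used as a compatibility score. Once it is used to set odds, the model constrains it. Regular continuous models with three or more parameters admit no acceptable strength, so a betting interpretation there needs a recalibration other than a power. On a compact surface, the required correction is an eigenvalue.

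**Scope.** Theorem 1 places no restriction on discrete data, for which the mode takes only countably many values. Theorem 4 concerns the order $1/n$, and does not exclude smaller Dutch books when $a\ge\lambda_1$.

**Future avenues.** We have not classified the curves that support unit strength, nor the priors that do so on the plane. It would also be useful to extend Theorem 4 to non-Gaussian two-parameter models.

## Appendix A. Proof of Theorem 2

Since $\Theta$ is compact and has dimension at most two, there is $c_0>0$ such that every geodesic ball of radius $r\le1$ has volume at least $c_0r^2$.

*Part 1.* Let $Q$ be normalised volume. For small $t$, the cut $\{T\le t\}$ contains a ball of radius $c_y\sqrt t$ about a mode. Hence

$$
s(y)=\inf\big\{Q(T\le t\mid y)/t:\ t\in\mathbb Q,\ 0<t\le1+\max T(\cdot,y)\big\}
$$

is positive and measurable. For $t\le\max T$, we obtain $Q(T>t\mid y)\le1-s(y)t\le e^{-s(y)t}$. For larger $t$ the probability is zero, so Lemma 1 applies.

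*Part 2.* Subtract $\min\ell(\cdot,y)$ from $\ell$, and choose $\beta$ such that $0\le\ell\le\beta$ and $\|\nabla^2\ell\|\le\beta$ in operator norm. Then $T=F-\min F$, where $F=R+w\ell$ and $0\le\min F\le\beta w$.

Choose $\delta>0$ with $4\delta(2\beta+1)\operatorname{vol}(\Theta)\le2c_0e^{-\beta}$. Then choose $r\le1$ such that $\|\nabla^2R\|$ changes by at most $\delta$ over distances at most $r$. Let $Q$ have density proportional to

$$
q=\big(\|\nabla^2R\|+3\delta\big)\,\mathbf 1\{R\le(\beta+1)w\}.
$$

On $\{R=0\}$ the gradient of $R$ vanishes, so its Hessian vanishes almost everywhere on that set. For all small $w$, we therefore have $\int q\le4\delta\operatorname{vol}(\Theta)$, as well as $\beta w\le\delta$ and $w\le\delta r^2$.

Fix $y$ and a mode $x$, and put $b=\|\nabla^2R(x)\|+2\delta$. For $0<t\le w$, consider the geodesic ball about $x$ of radius $\sqrt{2t/b}\le r$. On this ball $\|\nabla^2T\|\le b$, and so $T\le t$. It follows that $R\le\beta w+t\le(\beta+1)w$ there, and hence that $q\ge b$. Thus

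$$
Q(T\le t\mid y)\ge\frac{e^{-\beta}\,b\,c_0\,(2t/b)}{4\delta\operatorname{vol}(\Theta)}\ge(2\beta+1)t\qquad(0<t\le w).
$$

By monotonicity, $Q(T\le t\mid y)\ge t$ for all $t\le(2\beta+1)w$. Moreover, $T\le F\le(2\beta+1)w$ on the support of $Q$. So $Q(T>t\mid y)\le e^{-t}$ for every $t$, and Lemma 1 applies. ∎

## Appendix B. Proof of Theorem 3

In the lemmas below, $\Theta$ is a connected surface. We begin with a kernel expansion familiar from manifold learning [Coifman and Lafon, 2006], keeping track of its constant.

**Lemma 2.** *For $F\in C_c^\infty(\Theta\times\Theta)$, uniformly in $x$ as the real number $n$ tends to infinity,*

$$
\frac n{2\pi}\int F(x,z)e^{-n|z-x|^2/2}\,dA(z)=F(x,x)+\frac{\Delta_zF(x,x)+W(x)F(x,x)}{2n}+O(n^{-3/2}).
$$

*Proof.* Points outside a small ball about $x$ contribute an exponentially small amount. Inside it, write the surface as a graph over its tangent plane, with coordinate $v$ and orthonormal basis $e_1,e_2$. Then

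$$
|z-x|^2=|v|^2+\tfrac14|\mathrm{II}(v,v)|^2+O(|v|^5),\qquad dA=\Big(1+\tfrac12\sum_i|\mathrm{II}(v,e_i)|^2+O(|v|^3)\Big)dv.
$$

At $v=0$, the coordinate Laplacian agrees with $\Delta$. Substitute $v=\xi/\sqrt n$ and expand. For standard Gaussian $\xi$,

$$
\mathbb E\sum_i|\mathrm{II}(\xi,e_i)|^2=|\mathrm{II}|^2,\qquad\mathbb E|\mathrm{II}(\xi,\xi)|^2=|\operatorname{tr}\mathrm{II}|^2+2|\mathrm{II}|^2.
$$

The coefficient of $F(x,x)/n$ is therefore $\frac12|\mathrm{II}|^2-\frac18(|\operatorname{tr}\mathrm{II}|^2+2|\mathrm{II}|^2)=W/2$. The Taylor expansion of $F$ supplies $\Delta_zF/(2n)$. ∎

The next lemma extracts an integral inequality from the smallest cuts. Define

$$
B(z,x)=R(z)-R(x)-\nabla R(x)\cdot(z-x),\qquad\rho_n(x)=\det\big(I+\nabla^2R(x)/n\big)^{1/2},
$$

$$
k_n(x,z)=\frac n{2\pi}\,\rho_n(x)\,e^{-n|z-x|^2/2-B(z,x)}.
$$

**Lemma 3.** *Let $R$ be smooth, and let $\Omega\subseteq\Theta$ be open and relatively compact. For every sufficiently large $n$ at which the unit-strength posterior avoids Dutch books, there is a measurable $q:\Omega\to(0,\infty)$ such that*

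$$
q(x)\ge\int_\Omega k_n(x,z)\,q(z)\,dA(z)\qquad\text{for almost every }x\in\Omega. \tag{5}
$$

*Proof.* There is $C>0$ such that, for all $x\in\overline\Omega$, all $z\in\Theta$ and all normal vectors $\nu$ at $x$,

$$
B(z,x)\ge-C|z-x|^2,\qquad|\nu\cdot(z-x)|\le C|\nu||z-x|^2. \tag{6}
$$

For $z$ near $x$, this follows from Taylor's theorem. For other $z$, it follows from $R\ge0$ and the Cauchy–Schwarz inequality.

Put $\Psi(x,\nu)=x+\nu+\nabla R(x)/n$. For $\varepsilon$ small and $n$ large, $\Psi$ is a local diffeomorphism on $\{x\in\Omega,\ |\nu|<\varepsilon\}$. We may assume $\varepsilon\le1/(8C)$ and $n\ge8C$. For $y=\Psi(x,\nu)$, the function $R(z)+n|z-y|^2/2$ exceeds its value at $x$ by

$$
\frac n2|z-x|^2-n\,\nu\cdot(z-x)+B(z,x)\ \ge\ \frac n4|z-x|^2.
$$

The left side is therefore $T(z,y)$. Its Hessian at the mode $x$ is the positive definite form

$$
\Sigma(x,\nu)=n(I-\nu\cdot\mathrm{II})+\nabla^2R(x).
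$$

Apply Lemma 1 to the image of $\Psi$, with $t_0=1$, and put $\mu=e^RQ$. The additive posterior is $e^{-T}\mu/Z(y)$, where $Z(y)=\int e^{-T}d\mu$ is positive and continuous. For almost every $(x,\nu)$, inequality (2) gives

$$
\mu(T\le t)\ge(1-e^{-t})\,Z(y)\qquad(0<t<1). \tag{7}
$$

Let $q$ be the density of the absolutely continuous part of $\mu$. Almost every $x$ is a Lebesgue point of $q$ at which the singular part of $\mu$ has density zero. The cut $\{T\le t\}$ lies within distance $2\sqrt{t/n}$ of $x$, and its area is asymptotic to $2\pi t/\sqrt{\det\Sigma}$. Dividing (7) by $t$ and letting $t\downarrow0$, we obtain

$$
q(x)\ge\frac{\sqrt{\det\Sigma(x,\nu)}}{2\pi}\,Z(\Psi(x,\nu))
$$

for almost every $(x,\nu)$. The right side is continuous in $\nu$. By Fubini's theorem, the inequality thus holds at $\nu=0$ for almost every $x$. This shows that $q>0$ almost everywhere on $\Omega$, and (5) follows from $\mu\ge q\,dA$. ∎

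We have no control on the regularity of $q$ or on its dependence on $n$. The ground-state argument for positive kernels removes $q$ altogether, and the possibilistic prior then cancels.

**Lemma 4.** *If, for a fixed smooth $R$, the unit-strength posterior avoids Dutch books for infinitely many $n$, then (4) holds.*

*Proof.* Given $f$, choose $\Omega$ containing its support and put $g=f\sqrt{\rho_n}$. Multiply (5) by $g(x)^2/q(x)$ and integrate. Averaging over the exchange of $x$ and $z$, and using the arithmetic–geometric mean inequality, gives

$$
\int g^2\ \ge\ \iint k_n(x,z)\frac{q(z)}{q(x)}g(x)^2\ \ge\ \iint\sqrt{k_n(x,z)k_n(z,x)}\;g(x)g(z).
$$

That is,

$$
\int f^2\rho_n\,dA\ \ge\ \int f(x)\rho_n(x)\Big[\frac n{2\pi}\int f(z)\rho_n(z)J(x,z)e^{-n|z-x|^2/2}\,dA(z)\Big]dA(x), \tag{8}
$$

where

$$
J(x,z)=\exp\big(-\tfrac12(\nabla R(z)-\nabla R(x))\cdot(z-x)\big).
$$

At $z=x$, we have $J=1$, $\nabla_zJ=0$ and $\Delta_zJ=-\Delta R(x)$. Also, $\rho_n=1+\Delta R/(2n)+O(n^{-2})$ uniformly on $\Omega$. The two terms in $\Delta R$ cancel, so by Lemma 2 the bracket in (8) equals

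$$
f(x)+\frac{(\Delta f+Wf)(x)}{2n}+O(n^{-3/2}).
$$

Subtract $\int f^2\rho_n\,dA$, multiply by $2n$ and let $n\to\infty$ along the given sequence. This yields $\int f(\Delta f+Wf)\,dA\le0$, which is (4). ∎

The last lemma is purely geometric.

**Lemma 5.** *If (4) holds, then $\Theta$ is a plane or a round sphere.*

*Proof.* If $\Theta$ is compact, taking $f=1$ gives $W=0$.

Otherwise $\Theta$ is complete and noncompact, and we use two results of Fischer-Colbrie and Schoen [1980, Theorem 1 and Corollary 3].

- On a complete noncompact manifold, (4) implies that $\Delta u+Wu=0$ has a positive solution.
- For a complete conformal metric on the unit disc, with curvature $K$, and a smooth function $P\ge0$, the equation $\Delta u-Ku+Pu=0$ has no positive solution.

Lift the solution $u$ given by the first result to the universal cover of $\Theta$. Since $W=|H|^2-K$, the second result shows that this cover is not conformally a disc. By uniformisation, it is conformally the plane. As $W\ge0$, the function $u$ is positive and superharmonic there, and hence constant. So again $W=0$.

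In both cases $\Theta$ is totally umbilic. A complete connected totally umbilic surface in $\mathbb R^D$ is a plane or a round two-sphere. ∎

We can now prove the classification.

*Proof of Theorem 3.* Statement 2 implies statement 1. Under statement 1, Corollary 1 shows that $\Theta$ is a surface, and Lemmas 4 and 5 give statement 3.

Assume statement 3. The component of $Y$ orthogonal to the affine span of $\Theta$ is ancillary, is independent of the remaining component, and does not affect $\mathcal C(y)$. Averaging a bet over it preserves the gain. After a similarity, we may therefore take $\Theta=\mathbb S^2\subset\mathbb R^3$ with a real $n>0$, or $\Theta=\mathbb R^2$ with $n=1$.

*The sphere.* Here $T=n(|y|-y\cdot\theta)$. Let $Q$ be uniform. By Archimedes' theorem, $T$ is uniform on $[0,2n|y|]$ under $Q$. Under $Q(\cdot\mid y)$, it is then a standard exponential variable conditioned to lie in that interval. Hence $Q(T>t\mid y)\le e^{-t}$, and Lemma 1 applies.

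*The plane.* Here $T=|\theta-y|^2/2$. Let $h$ be a bet and let $q\in C_c^\infty(\mathbb R^2)$ be nonnegative. Write $\bar q(y,r)$ for the mean of $q$ on the circle of radius $r$ about $y$.

Define $P_y$ by drawing $r$ with density $re^{-r^2/2}$, and then drawing a point of that circle with density proportional to $q$ (uniformly if $\bar q(y,r)=0$). Under $P_y$, the variable $T$ is standard exponential, so $\int h\,dP_y\le0$. Consequently,

$$
\int h(\theta,y)q(\theta)p_\theta(y)\,d\theta=\int h(\theta,y)\,\bar q(y,|\theta-y|)\,P_y(d\theta)\le\|h\|_\infty\int_0^\infty|\bar q(y,r)-q(y)|\,re^{-r^2/2}\,dr.
$$

The divergence theorem gives $\partial_r\bar q(y,r)=(2\pi r)^{-1}\int_{\mathbb B(y,r)}\Delta q$, and hence $\int|\bar q(y,r)-q(y)|\,dy\le r^2\|\Delta q\|_1/4$. Integrating the previous display in $y$ yields

$$
\int qG_h\,d\theta\le\tfrac12\|h\|_\infty\|\Delta q\|_1.
$$

Take $q(\theta)=\chi(M^{-1}\log|\theta|)$, where $\chi\ge0$ is smooth, equals one on $(-\infty,1]$ and vanishes on $[2,\infty)$. Then $\|\Delta q\|_1=2\pi\|\chi''\|_1/M$, which tends to zero as $M\to\infty$. If $h$ were a Dutch book, the left side would be at least $\int_{|\theta|\le1}G_h\,d\theta>0$ for every $M$. This is a contradiction. ∎

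## Appendix C. Proof of Proposition 1

As above, take $\Theta=\mathbb S^2\subset\mathbb R^3$. If $R$ is affine, then $T$ is affine in $\theta$, and the argument for the sphere applies with $Q\propto e^{-R}dA$.

Conversely, suppose that there is no Dutch book. Lemma 1, with $t_0=\infty$, gives a nonzero finite measure $\mu=e^RQ$ such that

$$
\int_{\{T>t\}}e^{-(T-t)}\,d\mu\le Z(y)\doteq\int e^{-T}d\mu\qquad(t>0). \tag{9}
$$

This holds for almost every $y$, and hence for every $y$ by Fatou's lemma.

Write $ny=\kappa u$ with $|u|=1$, and put $\sigma=1-u\cdot\theta=|\theta-u|^2/2$. As $\kappa\to\infty$, any minimiser of $R+\kappa\sigma$ is within $O(1/\kappa)$ of $u$. Taylor expansion of the minimum then gives, uniformly in $\theta$ and $u$,

$$
T=\kappa\sigma+R(\theta)-R(u)+\frac{|\nabla R(u)|^2}{2\kappa}+O(\kappa^{-2}). \tag{10}
$$

Let $\chi\in C_c^\infty(0,2)$ be a probability density. Multiply (9) by $\chi(t/\kappa)$ and integrate in $t$. The integrand on the left becomes $\int_0^\infty e^{-v}\chi((T-v)/\kappa)\,dv$, so

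$$
\int\Big[\chi(\sigma)+\frac{\chi'(\sigma)}\kappa\big(R(\theta)-R(u)-1\big)\Big]\mu(d\theta)+O(\kappa^{-2})\le\kappa Z(y). \tag{11}
$$

*The leading order determines $\mu$.* By (10), the measures $\kappa Z(\kappa u/n)\,dA(u)$ converge weakly to $2\pi\mu$. Hence

$$
\Big(\int\chi(1-u\cdot\theta)\,\mu(d\theta)\Big)dA(u)\le2\pi\,\mu(du).
$$

The two sides have the same total mass, so they are equal. Letting $\chi\to1/2$ in $L^1(0,2)$ shows that $\mu$ is a multiple of area. We rescale it so that $\mu=A$.

*The next order determines $R$.* By (10) and Lemma 2, $\kappa Z(y)=2\pi-\pi\Delta R(u)/\kappa+o(1/\kappa)$. Since $\int\chi(\sigma)\,dA=2\pi$ and $\int\chi'(\sigma)\,dA=0$, inequality (11) gives

$$
\int\chi'(1-u\cdot\theta)R(\theta)\,dA(\theta)\le-\pi\,\Delta R(u).
$$

Both sides are continuous in $u$ and integrate to zero, so equality holds for every $u$.

Let $\bar R_u(\sigma)$ be the mean of $R$ on the circle $\{1-u\cdot\theta=\sigma\}$. The equality says that $\int_0^2\chi\,\bar R_u'\,d\sigma=\Delta R(u)/2$ for every $\chi$. Thus $\bar R_u$ is affine for every $u$. It follows that $R$ is orthogonal to all zonal spherical harmonics of degree at least two. These span the harmonics of those degrees, so $R$ is affine. ∎

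## Appendix D. Proof of Theorem 4

Put $L=\Delta+W-a$ and $w=1-a/(2n)$. We first extend Lemma 2 to the complements of cuts.

**Lemma 6.** *Let $\Phi_\eta\ge0$ and $g_\eta$ be smooth functions on an open subset of $\Theta$, depending smoothly on a parameter $\eta$ in a compact set. Suppose that the $g_\eta$ have a common compact support, and that each $\Phi_\eta$ has exactly one zero, which is nondegenerate. There are continuous functions $m_0(\eta)$ and $m_1(\eta)$ such that, uniformly in $\eta$ and $t\ge0$,*

$$
\frac n{2\pi}\int_{\{n\Phi_\eta>t\}}g_\eta\,e^{-n\Phi_\eta}\,dA=e^{-t}\Big(m_0+\frac{(1+t)m_1}n\Big)+O(n^{-2}). \tag{12}
$$

*If $g_\eta$ is positive at the zero, then $m_0>0$. If $\Phi_\eta=|\cdot-x|^2/2$, then $m_0=g_\eta(x)$ and $2m_1=(\Delta g_\eta+Wg_\eta)(x)$.*

*Proof.* By the Morse lemma with parameters, there are coordinates near the zero in which $\Phi_\eta=|v|^2/2$. Consider the image of $g_\eta\,dA/(2\pi)$ under $\Phi_\eta$. At a small $\tau>0$, its density is the mean, over the circle $|v|=\sqrt{2\tau}$, of $g_\eta$ times a smooth positive Jacobian. Odd Taylor terms average to zero, so this density is $m_0+m_1\tau+O(\tau^2)$.

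Integrating against $ne^{-n\tau}$ over $\tau>t/n$ gives (12), since values of $\tau$ bounded away from zero contribute an exponentially small amount. The last claim follows by comparison with Lemma 2 at $t=0$. ∎

The next lemma gives a dual expression for $\gamma(a)$.

**Lemma 7.** *We have $\gamma(a)=\inf_q\int(Lq)_+\,dA$, where $q$ ranges over smooth positive probability densities.*

*Proof.* For smooth $0\le f\le1$, we have $\min Lf\le\int qLf=\int fLq\le\int(Lq)_+$. This proves one inequality.

For the other, the minimax theorem gives a probability $Q$ such that $\int Lf\,dQ\le\gamma(a)$ for all such $f$. Let $c=\max|W-a|$. The semigroup $e^{\tau L}$ has a smooth positive symmetric kernel, commutes with $L$, and satisfies $e^{-c\tau}\le e^{\tau L}1\le e^{c\tau}$. The smooth positive function $q_\tau=e^{\tau L}Q$ therefore has integral at least $e^{-c\tau}$. Moreover,

$$
\int(Lq_\tau)_+\,dA=\sup_f\int L(e^{\tau L}f)\,dQ\le e^{c\tau}\gamma(a).
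$$

Normalise $q_\tau$ and let $\tau\downarrow0$. ∎

*Proof of Theorem 4.* Choose $\varepsilon>0$ so small that every $y$ within distance $\varepsilon$ of $\Theta$ is uniquely of the form $x+\nu$, with $x\in\Theta$, $\nu$ normal at $x$ and $|\nu|\le\varepsilon$. By (6), we may also assume that

$$
\Phi(\theta;x,\nu)\doteq\tfrac12|\theta-x|^2-\nu\cdot(\theta-x)\ge\tfrac14|\theta-x|^2.
$$

In this tube, $T=nw\Phi$ and $|y-\theta|^2=|\nu|^2+2\Phi$. The probability that $Y$ falls outside the tube is exponentially small, uniformly in $\theta$.

*Lower bound.* For smooth $0\le f\le1$, take

$$
h=f(x)\big(\mathbf 1\{T>1\}-e^{-1}\big)
$$

in the tube, and $h=0$ elsewhere. This is a bet with unit stakes.

To compute $G_h(\theta)$, insert a smooth cutoff in $x$ that equals one near $\theta$. This changes the gain by an exponentially small amount. On the support of the cutoff, use an orthonormal normal frame to identify $\nu$ with a vector in $\mathbb R^{D-2}$. Then $dy=\det(I-\nu\cdot\mathrm{II})\,dA(x)\,d\nu$.

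Apply Lemma 6 in the variable $x$, with parameter $(\theta,\nu)$, at $t=1/w$ and at $t=0$. Here $g$ is the product of $f$, the cutoff and the determinant. The integral in $x$ is

$$
e^{-1/w}\Big(m_0+\frac{(1+1/w)m_1}n\Big)-e^{-1}\Big(m_0+\frac{m_1}n\Big)+O(n^{-2})=\frac{2m_1-am_0}{2en}+O(n^{-2}).
$$

It remains to integrate in $\nu$ against the $N(0,I/n)$ density, which concentrates at zero. At $\nu=0$, we have $2m_1-am_0=Lf(\theta)$. Finitely many cutoffs and frames suffice for all $\theta$, so $2en\,G_h\to Lf$ uniformly. Hence $\liminf2en\,\Lambda_n(w)\ge\gamma(a)$.

*Upper bound.* Let $Q$ have a smooth positive density $q$. Apply Lemma 6 in the variable $\theta$, with parameter $y$ and $g=q$, and divide (12) at $t/w$ by its value at zero. Uniformly for $y$ in the tube and $t\ge0$,

$$
Q(T>t\mid y)=e^{-t}+\frac{te^{-t}}{2n}\,b(y)+O(n^{-2}),\qquad b=\frac{2m_1}{m_0}-a.
$$

The function $b$ is continuous, and equals $Lq/q$ on $\Theta$. Since $te^{-t}\le e^{-1}$, we have in the tube

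$$
\delta_n(y)\doteq\sup_{t>0}\big(Q(T>t\mid y)-e^{-t}\big)_+\le\frac{b(y)_+}{2en}+O(n^{-2}).
$$

For any $y$, remove from $Q(\cdot\mid y)$ a mass $\delta_n(y)$ carrying the largest values of $T$, and place it at a mode. The resulting probability lies in $\mathcal C(y)$. Every bet with unit stakes therefore satisfies $\int h\,dQ(\cdot\mid y)\le\delta_n(y)$, and so

$$
\Lambda_n(w)\le\mathbb E\,\delta_n(Y),
$$

where $Y$ has its marginal law under $Q$. This law converges weakly to $Q$. Hence $\limsup2en\,\Lambda_n(w)\le\int(Lq)_+\,dA$, and Lemma 7 identifies the limit as $\gamma(a)$.

*The threshold.* Let $u>0$ be a top eigenfunction of $\Delta+W$, so that $Lu=(\lambda_1-a)u$. If $a<\lambda_1$, taking $f=u/\max u$ gives $\gamma(a)>0$. If $a\ge\lambda_1$, taking $q=u/\int u\,dA$ in Lemma 7 gives $\gamma(a)=0$. ∎
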